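\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\bar{0}}
\newcommand{\vone}{\bar{1}}
\newcommand{\inner}[1]{\langle #1 \rangle}

\title{\textbf{Submodular + Concave: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $G$ be a smooth non-negative monotone DR-submodular function, and let $C$ be a smooth non-negative concave function. Mitra, Feldman and Karbasi showed that a first-order method can maximize $G + C$ over a solvable convex body with approximation ratios arbitrarily close to $1 - 1/e$ for $G$ and $1$ for $C$. We prove this with a single lemma. The iterate of continuous greedy, divided by the elapsed time, moves by ordinary Frank-Wolfe steps. We therefore measure $G$ at the iterate, measure $C$ at its rescaling, and add the two standard one-step inequalities. The proof needs neither a non-oblivious objective nor an approximate local maximum. It also allows $C$ to be negative, and reduces the number of gradient calls from $O(\eps^{-3} \ln \eps^{-1})$ to $O(\eps^{-1})$. In addition, we give a short analysis of the original algorithm and an extension to non-monotone $G$.
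\end{abstract}

\section{Introduction}

Two basic first-order methods access their feasible set only through linear optimization. The Frank-Wolfe algorithm \citep{frank1956} converges to the maximum of a smooth concave function, and continuous greedy \citep{calinescu2011,bian2017} approximates the maximum of a monotone DR-submodular function within $1 - 1/e$. Each has an analysis of a few lines. However, the first method moves inside the feasible set, while the second grows its solution from the origin. This makes it unclear how to get both guarantees at once for an objective with a component of each kind.

\citet{mitra2021} studied such objectives $F = G + C$ over a solvable convex body $P$ (see Section~\ref{sec:setting} for the definitions). Their main result, Theorem~3.18 of the arXiv version, assumes that $G$ is monotone and DR-submodular, that $C$ is concave, and that both are non-negative and $L$-smooth. It states that, for $\eps \in (0, 1/4)$ with $\eps^{-1}$ an integer, their \textsc{Non-Oblivious Frank-Wolfe} algorithm finds $\vy \in P$ with
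\begin{equation} \label{eq:target}
	F(\vy) \geq (1 - 1/e - 4\eps \ln \eps^{-1}) \cdot G(\vo) + (1 - 4\eps \ln \eps^{-1}) \cdot C(\vo) - 4\eps L D^2
\end{equation}
using $O(\eps^{-3} \ln \eps^{-1})$ gradient calls and $O(\eps^{-2}(n/\eps + S) \ln \eps^{-1})$ time. Here $\vo$ is an optimal solution, $n$ is the dimension, $D$ is the largest norm of a vector in $P$, and $S$ is the time of one linear optimization over $P$. The proof studies an auxiliary objective through two observations, four lemmas and a corollary. We make three contributions.

\begin{itemize}
	\item Our main contribution is a one-lemma proof that \eqref{eq:target} can be achieved within these bounds, with the same oracles (Section~\ref{sec:two_point}). The proof uses a simpler algorithm, \textsc{Two-Point Frank-Wolfe}, and gives the stronger guarantee $F(\vy) \geq (1 - 1/e) \cdot G(\vo) + C(\vo) - 3\eps LD^2$ after $O(\eps^{-1})$ gradient calls, whatever the sign of $C$.
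	\item Since the original theorem names a particular algorithm, we also prove it for that algorithm, unchanged (Section~\ref{sec:non_oblivious}). This takes one telescoping sum and one averaging step, and improves the loss $4\eps \ln \eps^{-1}$ to $2\eps$.
	\item The first proof adapts to non-monotone $G$ when $P$ is down-closed and $C$ is non-negative (Section~\ref{sec:measured}). It gives the ratios $1/e$ for $G$ and $1 - 1/e$ for $C$. Mitra et al.\ obtain this pair only for monotone $C$, although their algorithm for this case needs just $\nabla F$, whereas ours needs $\nabla G$ and $\nabla C$ separately.
\end{itemize}

\paragraph*{Related Work.}
For the sum of a monotone submodular function and a \emph{linear} function, the ratios $1 - 1/e$ and $1$ are due to \citet{sviridenko2017}. The work closest to ours is that of \citet{feldman2021}, who obtained them by giving the submodular component a weight that grows with time. We borrow this weighting, in the product form used by \citet{harshaw2019}, and for linear $C$ our algorithm is a discretization of Feldman's. \citet{soma2017} handled the concave closure of an $\mathrm{M}^\natural$-concave function by applying Jensen's inequality to the directions of continuous greedy. Their algorithm guesses the values of both components at the optimum, and solves a convex feasibility problem in every step. Our step sizes are the usual ones of Frank-Wolfe \citep{jaggi2013}. Weighted optimality gaps are also standard potentials; see \citet{bansal2019}, and \citet{du2022}, who discusses potentials for DR-submodular plus concave objectives as well. What we add to these ideas is the evaluation of $\nabla C$ at the rescaled iterate, which lets one linear optimization serve both components.

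The auxiliary objective of Mitra et al.\ descends from the non-oblivious local search of \citet{filmus2012}. The simplest treatment of it that we know is by \citet{zhang2022}. For monotone DR-submodular $G$ with $G(\vzero) = 0$, they show through integration by parts that
\[
	\int_0^1 e^{r - 1} \inner{\nabla G(r\vy), \vo - \vy} \, dr \geq (1 - 1/e) \cdot G(\vo) - G(\vy) \enspace.
\]
To reach \eqref{eq:target} along this route, one still has to discretize the integral, bound the smoothness and the range of the auxiliary objective, and show that some iterate is nearly stationary. Section~\ref{sec:non_oblivious} is a compact version of that route, and its lemma is a discrete form of their inequality. The proof in Section~\ref{sec:two_point} needs neither the inequality nor any of these further steps.

Finally, Section~\ref{sec:measured} uses the measured update of \citet{feldman2011} and their bound on the loss due to non-monotonicity. For a linear second component, this update was combined with time-varying weights by \citet{lu2021}; see also \citet{qi2022}.

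\section{Setting and Notation} \label{sec:setting}

Throughout the paper, $P \subseteq [0, 1]^n$ is a non-empty compact convex set, and $D = \max_{\vx \in P} \|\vx\|_2$. We assume that $P$ is \emph{solvable}: a linear function can be maximized over it in time $S$. The objective is $F = G + C$, where $G, C \colon [0, 1]^n \to \mathbb{R}$ are \emph{$L$-smooth}, that is, differentiable with $L$-Lipschitz gradients. As in the theorem of Mitra et al., each of the two gradients can be queried anywhere in $[0, 1]^n$. We write $\vo$ for a maximizer of $F$ in $P$. Vectors are compared coordinate-wise, $\vee$ and $\odot$ are the coordinate-wise maximum and product, and $\vzero$ and $\vone$ are the all-zeros and all-ones vectors.

The function $C$ is concave. The function $G$ is non-negative and \emph{DR-submodular}, which for a smooth function means that $\nabla G(\va) \geq \nabla G(\vb)$ whenever $\va \leq \vb$. It is \emph{monotone} if $G(\va) \leq G(\vb)$ whenever $\va \leq \vb$, or equivalently, if $\nabla G \geq \vzero$.

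We use four standard inequalities. For $\va, \vb \in [0, 1]^n$ and any $L$-smooth function $f$,
\begin{align}
	f(\vb) - f(\va) &\geq \inner{\nabla f(\va), \vb - \va} - \tfrac{L}{2} \|\vb - \va\|_2^2 \enspace, \label{eq:smooth} \\
	C(\vb) - C(\va) &\leq \inner{\nabla C(\va), \vb - \va} \enspace, \label{eq:concave} \\
	G(\vb) - G(\va) &\leq \inner{\nabla G(\va), \vb - \va} && \text{if $\va \leq \vb$ or $\va \geq \vb$,} \label{eq:dr} \\
	G(\vb) - G(\va) &\leq \inner{\nabla G(\va), \vb} && \text{if $G$ is monotone.} \label{eq:monotone}
\end{align}
The first follows by integrating $\nabla f$ along the segment from $\va$ to $\vb$, and the second is the tangent bound for a concave function. If $\va$ and $\vb$ are comparable, then $\inner{\nabla G(\va + r(\vb - \va)), \vb - \va}$ is non-increasing in $r$. Hence, $G$ is concave on the segment between them, which gives \eqref{eq:dr}. Inequality~\eqref{eq:monotone} then follows from
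\[
	G(\vb) - G(\va) \leq G(\va \vee \vb) - G(\va) \leq \inner{\nabla G(\va), \va \vee \vb - \va} \leq \inner{\nabla G(\va), \vb} \enspace.
\]
Note also that $\|\va - \vb\|_2^2 \leq 2D^2$ for $\va, \vb \in P$, because $\inner{\va, \vb} \geq 0$.

\section{Main Algorithms and Results} \label{sec:results}

Every result in this section bounds the value of an output from below by $\alpha \cdot G(\vo) + \beta \cdot C(\vo) - O(\eps LD^2)$. Table~\ref{table:summary} lists the assumptions and the coefficients. Sections~\ref{sec:two_point} and~\ref{sec:non_oblivious} are independent of each other.

\begin{table}[ht]
\caption{Our guarantees. The function $G$ is non-negative in every row.}
\label{table:summary}
\begin{center}
\small
\begin{tabular}{llllcc}
\toprule
Algorithm (Section) & $G$ & $C$ & $P$ & $\alpha$ & $\beta$ \\
\midrule
Two-Point (\ref{sec:two_point}) & monotone & general & general & $1 - 1/e$ & $1$ \\
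Non-Oblivious (\ref{sec:non_oblivious}) & monotone & non-neg. & general & $1 - 1/e - 2\eps$ & $1 - 2\eps$ \\
Measured Two-Point (\ref{sec:measured}) & general & non-neg. & down-closed & $1/e$ & $1 - 1/e$ \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Two-Point Frank-Wolfe Algorithm} \label{sec:two_point}

Here $G$ is monotone, and $C$ may take negative values. Given $\eps \in (0, 1)$, Algorithm~\ref{alg:two_point} makes $m = \lceil 2/\eps \rceil$ steps. The length of step $i$, the time elapsed after it, and the weight it gives to $G$ are
\[
	\delta_i = \frac{2i}{m(m + 1)} \enspace, \qquad
	t_i = \sum_{j = 1}^{i} \delta_j = \frac{i(i + 1)}{m(m + 1)} \enspace, \qquad
	w_i = \prod_{j = i + 1}^{m} (1 - \delta_j) \enspace.
\]
In particular, $t_0 = 0$, $t_m = w_m = 1$ and $0 \leq w_0 \leq e^{-t_m} = 1/e$.

\begin{algorithm}[H]
\caption{\textsc{Two-Point Frank-Wolfe} $(\eps)$} \label{alg:two_point}
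\begin{algorithmic}
\STATE Set $\vy^{(0)} \gets \vzero$, and pick any $\vx^{(0)} \in P$.
\FOR{$i = 1$ \textbf{to} $m$}
\STATE $\vs^{(i)} \gets \arg\max_{\vs \in P} \inner{w_i \nabla G(\vy^{(i - 1)}) + \nabla C(\vx^{(i - 1)}), \vs}$
\STATE $\vy^{(i)} \gets \vy^{(i - 1)} + \delta_i \vs^{(i)}$ and $\vx^{(i)} \gets \vy^{(i)} / t_i$
\ENDFOR
\RETURN $\vy^{(m)}$
\end{algorithmic}
\end{algorithm}

Since $\vy^{(i)} = t_i \vx^{(i)}$ for every $i \geq 0$, the greedy step of $\vy$ is a Frank-Wolfe step of $\vx$:
\begin{equation} \label{eq:fw_step}
	\vx^{(i)} = \vx^{(i - 1)} + \gamma_i (\vs^{(i)} - \vx^{(i - 1)}) \enspace,
	\qquad \text{where } \gamma_i = \frac{\delta_i}{t_i} = \frac{2}{i + 1} \enspace.
\end{equation}
Thus, $\vx^{(i)} \in P$ and $\vy^{(i)} \in [0, 1]^n$ throughout. The two points meet at the end, so the output $\vy^{(m)} = \vx^{(m)}$ is feasible. To bound its value, we measure each component of $F$ at its own point:
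\[
	\Phi(i) = w_i \cdot [G(\vo) - G(\vy^{(i)})] + t_i \cdot [C(\vo) - C(\vx^{(i)})] \enspace.
\]

\begin{lemma} \label{lem:step}
$\Phi(i) \leq \Phi(i - 1) + 6LD^2 / m^2$ for all $1 \leq i \leq m$.
\end{lemma}
\begin{proof}
Write $\vx = \vx^{(i - 1)}$, $\vy = \vy^{(i - 1)}$ and $\vs = \vs^{(i)}$. By \eqref{eq:smooth} and then \eqref{eq:monotone},
\begin{align}
	G(\vo) - G(\vy^{(i)})
	&\leq G(\vo) - G(\vy) - \delta_i \inner{\nabla G(\vy), \vs} + \tfrac{1}{2} \delta_i^2 LD^2 \nonumber \\
	&\leq (1 - \delta_i) [G(\vo) - G(\vy)] + \delta_i \inner{\nabla G(\vy), \vo - \vs} + \tfrac{1}{2} \delta_i^2 LD^2 \enspace. \label{eq:G_step}
\end{align}
By \eqref{eq:smooth} applied to the step \eqref{eq:fw_step}, and then \eqref{eq:concave},
\begin{align}
	C(\vo) - C(\vx^{(i)})
	&\leq C(\vo) - C(\vx) - \gamma_i \inner{\nabla C(\vx), \vs - \vx} + \gamma_i^2 LD^2 \nonumber \\
	&\leq (1 - \gamma_i) [C(\vo) - C(\vx)] + \gamma_i \inner{\nabla C(\vx), \vo - \vs} + \gamma_i^2 LD^2 \enspace. \label{eq:C_step}
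\end{align}
Add $w_i$ times \eqref{eq:G_step} to $t_i$ times \eqref{eq:C_step}. As $w_i (1 - \delta_i) = w_{i - 1}$, $t_i (1 - \gamma_i) = t_{i - 1}$ and $t_i \gamma_i = \delta_i$, the result is
\[
	\Phi(i) \leq \Phi(i - 1) + \delta_i \inner{w_i \nabla G(\vy) + \nabla C(\vx), \vo - \vs} + (\tfrac{1}{2} w_i \delta_i^2 + \delta_i \gamma_i) LD^2 \enspace.
\]
The inner product is non-positive by the choice of $\vs$. The last term is at most $6LD^2/m^2$, because $w_i \leq 1$ and $\delta_i^2 \leq \delta_i \gamma_i \leq 4/m^2$.
\end{proof}

\begin{theorem} \label{thm:main}
If $G$ is monotone, then Algorithm~\ref{alg:two_point} uses $O(\eps^{-1})$ gradient calls and $O(\eps^{-1}(n + S))$ time, and its output $\vy \in P$ satisfies
\[
	F(\vy) \geq (1 - 1/e) \cdot G(\vo) + C(\vo) - 3\eps LD^2 \enspace.
\]
In particular, it satisfies \eqref{eq:target} when $C$ is non-negative.
\end{theorem}
\begin{proof}
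Summing Lemma~\ref{lem:step} over $i$, and using $t_0 = 0$, $w_0 \leq 1/e$ and $G \geq 0$, we get
\[
	F(\vo) - F(\vy^{(m)}) = \Phi(m) \leq \Phi(0) + 6LD^2/m \leq G(\vo)/e + 3\eps LD^2 \enspace.
\]
The weights can be computed in $O(m)$ time, and each of the $m$ iterations takes two gradient calls and $O(n + S)$ time.
\end{proof}

\subsection{Non-oblivious Frank-Wolfe Algorithm} \label{sec:non_oblivious}

We next prove \eqref{eq:target} for the algorithm of \citet{mitra2021} itself. Accordingly, let $G$ be monotone, let $C$ be non-negative, and let $\eps \in (0, 1/4)$ be the reciprocal of an integer. Their algorithm, restated as Algorithm~\ref{alg:non_oblivious}, runs Frank-Wolfe with a fixed step size on the function
\[
	\bar{F}(\vy) = \sum_{j = 1}^{1/\eps} \frac{e^{\eps j - 1}}{j} \cdot G(\eps j \vy) + C(\vy) \enspace,
	\quad \text{for which} \quad
	\nabla \bar{F}(\vy) = \eps \sum_{j = 1}^{1/\eps} e^{\eps j - 1} \nabla G(\eps j \vy) + \nabla C(\vy) \enspace.
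\]
Here $\nabla G(\eps j \vy)$ is the gradient of $G$ evaluated at the point $\eps j \vy$.

\begin{algorithm}[H]
\caption{\textsc{Non-Oblivious Frank-Wolfe} $(\eps)$, due to Mitra et al.} \label{alg:non_oblivious}
\begin{algorithmic}
\STATE Set $T \gets \lceil (1 - \ln \eps) / \eps^2 \rceil$, and pick any $\vy^{(0)} \in P$.
\FOR{$i = 0$ \textbf{to} $T$}
\STATE $\vs^{(i)} \gets \arg\max_{\vs \in P} \inner{\nabla \bar{F}(\vy^{(i)}), \vs}$
\STATE $\vy^{(i + 1)} \gets \vy^{(i)} + \eps (\vs^{(i)} - \vy^{(i)})$
\ENDFOR
\RETURN whichever of $\vy^{(0)}, \dotsc, \vy^{(T)}$ has the largest value of $F$
\end{algorithmic}
\end{algorithm}

All the iterates lie in $P$ by convexity. Let $A = (1 - 1/e) \cdot G(\vo) + C(\vo)$ be the value we aim for.

\begin{lemma} \label{lem:telescope}
$\inner{\nabla \bar{F}(\vy), \vo - \vy} \geq A - e^{\eps} F(\vy)$ for all $\vy \in P$.
\end{lemma}
\begin{proof}
Let $g_j = G(\eps j \vy) \geq 0$. For $1 \leq j \leq 1/\eps$, take $\va = \eps j \vy$, and apply \eqref{eq:monotone} with $\vb = \vo$ and \eqref{eq:dr} with $\vb = \eps (j - 1) \vy$. This gives
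\[
	\eps \inner{\nabla G(\eps j \vy), \vo - \vy}
	\geq \eps [G(\vo) - g_j] + [g_{j - 1} - g_j]
	\geq \eps G(\vo) + g_{j - 1} - e^{\eps} g_j \enspace.
\]
Multiply by $e^{\eps j - 1}$ and sum over $j$. The coefficient of $G(\vo)$ becomes $\eps \sum_j e^{\eps j - 1} \geq \int_0^1 e^{r - 1} dr = 1 - 1/e$, and the other terms telescope to $e^{\eps - 1} g_0 - e^{\eps} G(\vy) \geq -e^{\eps} G(\vy)$. It remains to add the inequality $\inner{\nabla C(\vy), \vo - \vy} \geq C(\vo) - e^{\eps} C(\vy)$, which follows from \eqref{eq:concave} and $C \geq 0$.
\end{proof}

\begin{theorem} \label{thm:non_oblivious}
Under the assumptions of this section, Algorithm~\ref{alg:non_oblivious} uses $O(\eps^{-3} \ln \eps^{-1})$ gradient calls and $O(\eps^{-2}(n/\eps + S) \ln \eps^{-1})$ time, and its output $\vy \in P$ satisfies
\[
	F(\vy) \geq (1 - 2\eps) \cdot [(1 - 1/e) \cdot G(\vo) + C(\vo)] - 2\eps LD^2 \enspace.
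\]
In particular, it satisfies \eqref{eq:target}.
\end{theorem}
\begin{proof}
The formula for $\nabla \bar{F}$ shows that $\bar{F}$ is $2L$-smooth. Hence, by \eqref{eq:smooth}, the choice of $\vs^{(i)}$, Lemma~\ref{lem:telescope} and $F(\vy^{(i)}) \leq F(\vy)$, we have for all $0 \leq i < T$
\[
	\bar{F}(\vy^{(i + 1)}) - \bar{F}(\vy^{(i)})
	\geq \eps \inner{\nabla \bar{F}(\vy^{(i)}), \vo - \vy^{(i)}} - 2\eps^2 LD^2
	\geq \eps [A - e^{\eps} F(\vy)] - 2\eps^2 LD^2 \enspace.
\]
Moreover, $0 \leq \bar{F} \leq (1 - \ln \eps) F$, since $G$ is monotone, $G$ and $C$ are non-negative, and $\sum_{j \leq 1/\eps} 1/j \leq 1 - \ln \eps$. The average of the leftmost side over $i$ is therefore at most $\bar{F}(\vy^{(T)}) / T \leq \eps^2 F(\vy)$, and so
\[
	A - 2\eps LD^2 \leq (e^{\eps} + \eps) F(\vy) \leq e^{2\eps} F(\vy) \enspace.
\]
The guarantee follows from $A \geq 0$ and $1 - 2\eps \leq e^{-2\eps} \leq 1$, and it implies \eqref{eq:target} because $\ln \eps^{-1} > 1$. Finally, each of the $T + 1$ iterations takes $\eps^{-1} + 1$ gradient calls and $O(n/\eps + S)$ time.
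\end{proof}

\subsection{Measured Two-Point Frank-Wolfe Algorithm} \label{sec:measured}

This section is an extension, and is not needed for \eqref{eq:target}. We drop the monotonicity of $G$. Instead, we assume that $C$ is non-negative and that $P$ is \emph{down-closed}, meaning that $\vzero \leq \va \leq \vb \in P$ implies $\va \in P$. Algorithm~\ref{alg:measured} uses the parameters $m, \delta_i, t_i, w_i, \gamma_i$ of Section~\ref{sec:two_point}, and $\beta = 1 - 1/e$.

\begin{algorithm}[H]
\caption{\textsc{Measured Two-Point Frank-Wolfe} $(\eps)$} \label{alg:measured}
\begin{algorithmic}
\STATE Set $\vz^{(0)} \gets \vzero$, and pick any $\vx^{(0)} \in P$.
\FOR{$i = 1$ \textbf{to} $m$}
\STATE $\vs^{(i)} \gets \arg\max_{\vs \in P} \inner{w_i (\vone - \vz^{(i - 1)}) \odot \nabla G(\vz^{(i - 1)}) + \beta \nabla C(\vx^{(i - 1)}), \vs}$
\STATE $\vz^{(i)} \gets \vz^{(i - 1)} + \delta_i (\vone - \vz^{(i - 1)}) \odot \vs^{(i)}$ and $\vx^{(i)} \gets \vx^{(i - 1)} + \gamma_i (\vs^{(i)} - \vx^{(i - 1)})$
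\ENDFOR
\RETURN $\vz^{(m)}$
\end{algorithmic}
\end{algorithm}

Unrolling the updates gives $\vx^{(m)} = \sum_j \delta_j \vs^{(j)} \in P$ and, for every coordinate $k$,
\begin{equation} \label{eq:product}
	z^{(i)}_k = 1 - \prod_{j = 1}^{i} (1 - \delta_j s^{(j)}_k) \in [0, 1] \enspace.
\end{equation}
The two points need not meet now, but they end close enough to each other.

\begin{lemma} \label{lem:close}
$\vz^{(m)} \in P$ and $C(\vz^{(m)}) \geq \beta \cdot C(\vx^{(m)})$.
\end{lemma}
\begin{proof}
Omit the superscript $m$. We have $1 - x_k \leq \prod_j (1 - \delta_j s^{(j)}_k) \leq e^{-x_k} \leq 1 - \beta x_k$, where the last step uses the convexity of $e^{-x}$ on $[0, 1]$. By \eqref{eq:product}, this means $\beta \vx \leq \vz \leq \vx$. Hence, $\vz \in P$, and $\vz = \beta \vx + (1 - \beta) \vu$ for some $\vzero \leq \vu \leq \vx$. The second claim follows since $C$ is concave and $C(\vu) \geq 0$.
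\end{proof}

\begin{theorem} \label{thm:measured}
Under the assumptions of this section, Algorithm~\ref{alg:measured} uses $O(\eps^{-1})$ gradient calls and $O(\eps^{-1}(n + S))$ time, and its output $\vz^{(m)} \in P$ satisfies
\[
	F(\vz^{(m)}) \geq (1/e) \cdot G(\vo) + (1 - 1/e) \cdot C(\vo) - 3\eps LD^2 \enspace.
\]
\end{theorem}
\begin{proof}
Fix $1 \leq i \leq m$, and let $\vz = \vz^{(i - 1)}$ and $p_i = \prod_{j < i} (1 - \delta_j)$. By \eqref{eq:product}, $\vz = (1 - p_i) \vu$ for some $\vu \in [0, 1]^n$. Since $G$ is concave and non-negative on the segment from $\vo$ to $\vo + (\vone - \vo) \odot \vu$, its value at $\vo + (\vone - \vo) \odot \vz = \vz + (\vone - \vz) \odot \vo$ is at least $p_i G(\vo)$. Inequality~\eqref{eq:dr} thus yields
\[
	G(\vo) - G(\vz) \leq \inner{(\vone - \vz) \odot \nabla G(\vz), \vo} + (1 - p_i) G(\vo) \enspace.
\]
Using this in place of \eqref{eq:monotone} in the derivation of \eqref{eq:G_step}, we obtain
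\begin{align*}
	G(\vo) - G(\vz^{(i)}) \leq{} & (1 - \delta_i) [G(\vo) - G(\vz)] + \delta_i \inner{(\vone - \vz) \odot \nabla G(\vz), \vo - \vs^{(i)}} \\
	& + \delta_i (1 - p_i) G(\vo) + \tfrac{1}{2} \delta_i^2 LD^2 \enspace.
\end{align*}
Add $w_i$ times this inequality to $\beta t_i$ times \eqref{eq:C_step}, which still holds. As in Lemma~\ref{lem:step}, the inner products have a non-positive sum, so $w_i [G(\vo) - G(\vz^{(i)})] + \beta t_i [C(\vo) - C(\vx^{(i)})]$ grows in step $i$ by at most $w_i \delta_i (1 - p_i) G(\vo) + 6LD^2/m^2$. Summing over $i$, and using $\sum_i w_i \delta_i = \sum_i (w_i - w_{i - 1}) = 1 - w_0$ and $G(\vzero) \geq 0$, we get
\[
	G(\vz^{(m)}) + \beta C(\vx^{(m)}) \geq \Big( \sum_i \delta_i w_i p_i \Big) G(\vo) + \beta C(\vo) - 3\eps LD^2 \enspace.
\]
The left side is at most $F(\vz^{(m)})$ by Lemma~\ref{lem:close}. Furthermore, the AM--GM inequality with weights $\delta_i$ and the bound $r \ln r \geq r - 1$ give
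\[
	\sum_i \delta_i w_i p_i = \sum_i \delta_i \prod_{j \neq i} (1 - \delta_j) \geq \prod_j (1 - \delta_j)^{1 - \delta_j} \geq \prod_j e^{-\delta_j} = 1/e \enspace.
\]
The time and the gradient calls are counted as in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

The iterates of continuous greedy and of Frank-Wolfe, when driven by the same directions, differ only by a scaling. Because of this, the ratios $1 - 1/e$ and $1$ for a DR-submodular plus concave objective follow from a weighted sum of the two classical analyses. The resulting algorithm needs $O(\eps^{-1})$ iterations, the same order as each of the two methods needs on its own component.

\end{document}
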